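\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\def\bX{\mathbb X}\def\bY{\mathbb Y}\def\R{\mathbb R}\def\bB{\mathbb B}
\def\E{\mathcal E}\def\F{\mathcal F}\def\K{\mathcal K}\def\M{\mathcal M}
\def\U{\mathcal U}\def\N{\mathcal N}\def\II{\mathrm{II}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\title{On the dual representability of affine-constrained nonconvex proximal operators: exact conditions and a sharp radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

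\begin{document}
\maketitle

\begin{abstract}
An affine-constrained proximal problem is dual-representable if its convex Lagrangian dual is solvable and there is no duality gap. Hou, Tang, Toh and Wang proved that prox-regularity and a subdifferential sum rule together give this property near a reference point. We replace both hypotheses by one error bound for convex combinations of $m+1$ points, where $m$ is the number of constraints. The bound applies to lower semicontinuous functions that need not be prox-regular. It is necessary and sufficient for dual representability to hold near the reference point and to survive changes of the function away from that point. The number $m+1$ cannot be lowered. For locally unique projections the condition becomes a subtransversality inequality with a variance term. We also quantify the neighborhood. If a $C^2$ submanifold of reach $R$ meets the affine set at angle $\theta$ at a single point, then dual representability and local strong convexity of the dual hold within distance $\sqrt{\sqrt2-1}\,R\sin\theta$ of that point. This constant is the best possible.
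\end{abstract}

\noindent{\bf keywords:} Dual representability, Nonconvex proximal mapping, Error bound, Reach

\section{Introduction}

Let $\bX$ and $\bY$ be Euclidean spaces with $m=\dim\bY\ge1$. Let $A:\bX\to\bY$ be linear and surjective, and put $\E=\{x\mid Ax=b\}$. Given a proper lower semicontinuous (lsc) function $f$ and $\lambda>0$, we study the problem
\begin{equation}\label{P}
\val(z):=\min_{x\in\E}\ f_z(x),\qquad f_z(x):=\lambda f(x)+\tfrac12\|x-z\|^2. \tag{P}
\end{equation}
Its feasible set is $\F=\E\cap\dom f$. When $f$ is the indicator function $\delta_\K$ of a closed set, \eqref{P} is the projection onto $\K\cap\E$. The unconstrained mapping $\Prox_{\lambda f}(t)=\arg\min f_t$ is often easy to evaluate, and one would like to solve \eqref{P} globally with its help.

\subsection{Dual representation}

Following Hou, Tang, Toh and Wang \cite{HTTW}, call \eqref{P} \emph{dual-representable} at $z$ if
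\[
b\in A\Prox_{\lambda f}(z+A^*y)\quad\text{for some }y\in\bY .
\]
For convex $f$, this holds at every $z$ exactly when the subdifferential sum rule holds for $f$ and $\delta_\E$ \cite[Theorem~1]{HTTW}. The case of convex sets is due to Deutsch, Li and Ward \cite{DLW}.

For nonconvex $f$, the main result of \cite{HTTW}, Theorem~2 there, gives dual representability near $\bar x\in\F$ under two hypotheses:
\begin{enumerate}[label=\bf(H\arabic*),leftmargin=3.5em]
\item $f$ and $\delta_\E$ satisfy a nonconvex subdifferential sum rule (NSSR) at $\bar x$;
\item $f$ is prox-regular at $\bar x$ for $0$ with a constant $\rho\in(0,1/\lambda)$, and $\Prox_{f/\rho}(\bar x)=\{\bar x\}$.
\end{enumerate}
That theorem comes with no converse and no computable neighborhood. It is the most general local result for \eqref{P} that we know. A related theorem of Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} treats nearest points to quadratic varieties, and also works by producing small multipliers. La Valle and Tonelli-Cueto \cite{LT} bound from below the radius within which the projection onto a zero set is unique. They do not consider duality gaps.

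The proof in \cite{HTTW} starts from a primal solution and constructs a multiplier. We start from the dual problem restricted to a ball. Its solution gives a convex combination of at most $m+1$ proximal points, and an error bound for such combinations closes the gap. Two classical ideas lie behind this: Lagrangian duality convexifies the primal problem \cite{LR}, and exact penalization is equivalent to calmness \cite{Burke}.

\subsection{Contributions}

\begin{enumerate}
\item We replace (H1) and prox-regularity by a necessary and sufficient condition (Theorem~\ref{main}). The property it characterizes is \emph{stable} dual representability, which persists when $f$ is changed away from $\bar x$. The condition is therefore the weakest possible local hypothesis. Without stability no local characterization exists (Example~\ref{ex:nonlocal}). Under a standard qualification, stability is automatic.

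\item We show that \cite[Theorem~2]{HTTW} is a special case, and that neither (H1) nor prox-regularity is necessary (Examples~\ref{ex:smooth} and~\ref{ex:rays}). For prox-regular functions we identify the sum rule that is necessary.

\item For an arbitrary closed set $\K$, we prove that stable dual representability with unique projections is equivalent to the inequality
\[
d_{\K\cap\E}(\hat x)\le\kappa\Big(d_\E(\hat x)+\sum_{i=0}^m p_i\|x_i-\hat x\|^2\Big)
\]
for convex combinations $\hat x=\sum_{i=0}^m p_ix_i$ of points of $\K$ near $\bar x$ (Theorem~\ref{sets}).

\item For $C^2$ submanifolds we give an explicit radius with the optimal constant, and an explicit lower bound on the dual Hessian (Theorem~\ref{radius}). Transversality is assumed at $\bar x$ only. This makes \cite[Theorem~6]{HTTW} quantitative. The main tool is a two-point inequality for normals in any codimension (Lemma~\ref{twopoint}).
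\end{enumerate}

\subsection{Organization}

Section~\ref{sec:dual} proves the characterization for general functions. Section~\ref{sec:app} treats projections, first onto closed sets and then onto submanifolds. Section~\ref{sec:con} concludes.

\subsection{Notation}

We write $\bB_\delta(x)$ and $\bar\bB_\delta(x)$ for open and closed balls. The distance to a set $C$ is $d_C$ and the projection onto it is $\Pi_C$. Limiting subgradients $\partial f$, horizon subgradients $\partial^\infty f$ and limiting normals $\N_C$ are as in \cite{RW}. We put
\[
f_\E=f+\delta_\E,\qquad L=\ker A,\qquad \U=A^*\bY=L^\perp,\qquad r(x)=x-\Pi_\E(x)\in\U .
\]
The map $r$ is affine and $\|r(x)\|=d_\E(x)$. The solution set of \eqref{P} is $S(z)$.

A \emph{mixture} $P$ consists of finitely many points $x_i\in\dom f$, its \emph{atoms}, with weights $p_i>0$ of sum one. It is \emph{feasible} if all its atoms lie in $\F$. We write
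\[
\hat P=\sum p_ix_i,\qquad P[g]=\sum p_ig(x_i),\qquad \Var P=\sum p_i\|x_i-\hat P\|^2 .
\]

\section{Dual representation}\label{sec:dual}

The standing assumption of \cite{HTTW} is in force throughout.

\begin{assumption}\label{A1}
The function $f$ is proper and lsc, $f+\|\cdot\|^2/(2\lambda')$ is bounded below for some $\lambda'>\lambda$, and $\F\neq\emptyset$.
\end{assumption}

The sets $\Prox_{\lambda f}(t)$ and $S(z)$ are then nonempty and compact. Call $u\in\U$ a \emph{multiplier} at $z$ if $\Prox_{\lambda f}(z+u)$ meets $\E$. The set $\Prox_{\lambda f}(z+u)$ consists of the minimizers of $f_z-\langle u,r(\cdot)\rangle$. Hence $u$ is a multiplier if and only if
\begin{equation}\label{mult}
f_z(x)-\langle u,r(x)\rangle\ge\val(z)\qquad\text{for all }x\in\bX,
\end{equation}
and in that case $S(z)=\Prox_{\lambda f}(z+u)\cap\E$. By \eqref{mult}, the multipliers form a closed set. Let $\mu(z)$ be the least norm of a multiplier, with $\mu(z)=+\infty$ if there is none. Thus \eqref{P} is dual-representable at $z$ exactly when $\mu(z)<\infty$.

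\subsection{Properties of the dual function}

In the variable $u=A^*y$, the dual problem is
\begin{equation}\label{D}
\min_{u\in\U}\ \Phi_z(u),\qquad \Phi_z(u):=\max_x\{\langle u,r(x)\rangle-f_z(x)\}.\tag{D}
\end{equation}
We have $-\Phi_z(u)\le\val(z)$, with equality exactly when $u$ is a multiplier.

We use the following standard fact \cite[Lemma~3.1(a)]{CWP}. If $g$ satisfies Assumption~\ref{A1}, then the conjugate $h_g=(\lambda g+\frac12\|\cdot\|^2)^*$ is finite and
\begin{equation}\label{conj}
\partial h_g(t)=\co\Prox_{\lambda g}(t).
\end{equation}
In particular $\partial\Phi_z(u)=\co r(\Prox_{\lambda f}(z+u))$ and $\partial h_{f_\E}(z)=\co S(z)$.

\begin{lemma}\label{ball}
Let $z\in\bX$ and $c>0$. There exist $u\in\U$ with $\|u\|\le c$ and a mixture $P$ with at most $m+1$ atoms, all in $\Prox_{\lambda f}(z+u)$, such that
\[
P[f_z]+c\,d_\E(\hat P)=-\Phi_z(u).
\]
If $A\Prox_{\lambda f}(z+u)$ is convex, one atom suffices. If the left-hand side is at least $\val(z)$, then $\mu(z)\le c$.
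\end{lemma}

\begin{proof}
Let $u$ minimize $\Phi_z$ over $\U\cap\bar\bB_c(0)$. The optimality condition gives $\eta\in\partial\Phi_z(u)$ with $\langle u,\eta\rangle=-c\|\eta\|$. By Carath\'eodory's theorem in $\U$, we have $\eta=r(\hat P)$ for a mixture $P$ of the stated kind. If $A\Prox_{\lambda f}(z+u)$ is convex, so is $r(\Prox_{\lambda f}(z+u))$, and one atom suffices. Each atom satisfies $f_z(x_i)-\langle u,r(x_i)\rangle=-\Phi_z(u)$, and averaging gives the identity. Finally, $-\Phi_z(u)\ge\val(z)$ means that $u$ is a multiplier.
\end{proof}

The next result describes dual representability on a ball by a primal inequality, with no loss in the constants.

\begin{proposition}\label{exact}
Let $\bar z\in\bX$ and $\alpha,\epsilon>0$. The following are equivalent:
\begin{enumerate}[label=\bf(\roman*)]
\item $\mu(z)\le\epsilon$ for all $z\in\bar\bB_\alpha(\bar z)$.
\item Every mixture $P$ with at most $m+1$ atoms admits a feasible mixture $Q$ with
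\begin{equation}\label{EB}
Q[f_{\bar z}]+\alpha\|\hat Q-\hat P\|\le P[f_{\bar z}]+\epsilon\,d_\E(\hat P).
\end{equation}
\end{enumerate}
When they hold, the atoms of $Q$ can be taken in $S(z)$ for a single $z\in\bar\bB_\alpha(\bar z)$ depending on $P$.
\end{proposition}

\begin{proof}
For any two mixtures, expanding the squares gives
\begin{equation}\label{shift}
Q[f_z]-P[f_z]=Q[f_{\bar z}]-P[f_{\bar z}]-\langle z-\bar z,\hat Q-\hat P\rangle .
\end{equation}

(ii) $\Rightarrow$ (i). Fix $z\in\bar\bB_\alpha(\bar z)$ and take $P$ from Lemma~\ref{ball} with $c=\epsilon$. By \eqref{EB} and \eqref{shift},
\[
\val(z)\le Q[f_z]\le P[f_z]+\epsilon\,d_\E(\hat P).
\]
Hence $\mu(z)\le\epsilon$.

(i) $\Rightarrow$ (ii). Given $P$, let $z$ minimize the convex function $h_{f_\E}-\langle\cdot,\hat P\rangle$ over $\bar\bB_\alpha(\bar z)$. By \eqref{conj} and optimality, some mixture $Q$ with atoms in $S(z)$ satisfies
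\[
\langle z-\bar z,\hat Q-\hat P\rangle=-\alpha\|\hat Q-\hat P\|.
\]
Take a multiplier at $z$ of norm at most $\epsilon$ and average \eqref{mult} over $P$. This gives $Q[f_z]=\val(z)\le P[f_z]+\epsilon\,d_\E(\hat P)$. Now \eqref{shift} yields \eqref{EB}.
\end{proof}

\subsection{Nonconvex proximal mapping}

We now fix a reference point.

\begin{assumption}\label{A2}
The points $\bar z\in\bX$ and $\bar x\in\F$ satisfy $\Prox_{\lambda f}(\bar z)=\{\bar x\}$. We put $\bar v=(\bar z-\bar x)/\lambda$.
\end{assumption}

For an indicator function this holds with $\bar z=\bar x$ at every $\bar x\in\F$. It also holds with $\bar z=\bar x$ under (H2), which gives $f_{\bar x}(x)\ge f_{\bar x}(\bar x)+\frac{1-\lambda\rho}{2}\|x-\bar x\|^2$ for all $x$.

\begin{lemma}\label{conv}
Under Assumption~\ref{A2}, let $z_k\to\bar z$ and $x_k\in\Prox_{\lambda f}(z_k)\cup S(z_k)$. Then $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$.
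\end{lemma}

\begin{proof}
We have $f_{z_k}(x_k)\le f_{z_k}(\bar x)$, so $(x_k)$ is bounded by Assumption~\ref{A1}. It follows that $\limsup f_{\bar z}(x_k)\le f_{\bar z}(\bar x)=\min f_{\bar z}$. Since $f_{\bar z}$ is lsc with unique minimizer $\bar x$, both claims follow.
\end{proof}

We recall the two notions in (H1) and (H2). The function $f$ is \emph{prox-regular} at $\bar x$ for $\bar v$ with constant $\rho$ if, for some $\epsilon_0>0$,
\begin{equation}\label{pr}
f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2
\end{equation}
whenever $x,x'\in\bB_{\epsilon_0}(\bar x)$, $f(x)<f(\bar x)+\epsilon_0$ and $v\in\partial f(x)\cap\bB_{\epsilon_0}(\bar v)$. The rule NSSR holds at $\bar x$ if, for some $\tau>0$,
\begin{equation}\label{NSSR}
\partial f_\E(x)\cap\bB_d(0)\subseteq\big(\partial f(x)\cap\bB_{\tau d}(0)\big)+\big(\U\cap\bB_{\tau d}(0)\big)
\end{equation}
for all $x\in\F$ near $\bar x$ and all $d\in(0,1]$.

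\begin{definition}[\bf Stable dual representability]
Problem \eqref{P} is \emph{stably dual-representable} at $\bar z$ if the following holds. For every $g$ that agrees with $f$ near $\bar x$ and satisfies Assumptions~\ref{A1} and~\ref{A2} with the same $\bar z$ and $\bar x$, the problem with $g$ in place of $f$ is dual-representable on a neighborhood of $\bar z$.
\end{definition}

Suppose a condition on $f$ near $\bar x$ guarantees dual representability near $\bar z$ under Assumptions~\ref{A1} and~\ref{A2}. Then it applies equally to each such $g$, so it implies stable dual representability.

\begin{definition}[\bf Mixture error bound]
The \emph{mixture error bound of order $j$} holds if there is $\delta>0$ with the following property. For every $\epsilon>0$ there is $\alpha>0$ such that each mixture $P$ with at most $j$ atoms, all in $\bB_\delta(\bar x)$, admits a feasible mixture $Q$ with atoms in $\bB_\delta(\bar x)$ satisfying \eqref{EB}.
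\end{definition}

\begin{definition}[\bf Weak subdifferential sum rule]
The \emph{weak subdifferential sum rule} (WSSR) holds if, whenever $z_k\to\bar z$ and $x_k\in S(z_k)$, the subgradients $w_k=(z_k-x_k)/\lambda\in\partial f_\E(x_k)$ satisfy $w_k+u_k\in\partial f(x_k)$ for large $k$, for some $u_k\in\U$ with $u_k\to0$.
\end{definition}

\begin{proposition}[\bf Hierarchy of regularity conditions]\label{hier}
Let Assumption~\ref{A2} hold.
\begin{enumerate}[label=\bf(\arabic*)]
\item If $\bar z=\bar x$, then NSSR implies WSSR.
\item WSSR also follows from the qualification
\begin{equation}\label{CQ}
\partial^\infty f(\bar x)\cap\U=\{0\},\qquad \partial f(\bar x)\cap(\bar v+\U)=\{\bar v\}.
\end{equation}
\item If \eqref{CQ} holds and \eqref{P} is dual-representable near $\bar z$, then $\mu(z)\to0$ as $z\to\bar z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z_k$, $x_k$, $w_k$ be as in WSSR. By Lemma~\ref{conv}, $x_k\to\bar x$, $f(x_k)\to f(\bar x)$ and $w_k\to\bar v$. For (1), apply \eqref{NSSR} with $d=\|w_k\|+1/k$.

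Now assume \eqref{CQ}. Every sequence $u_k\in\U$ with $w_k+u_k\in\partial f(x_k)$ tends to $0$. Indeed, an unbounded subsequence would give a unit vector in $\partial^\infty f(\bar x)\cap\U$, and any cluster point $u$ satisfies $\bar v+u\in\partial f(\bar x)$.

Multipliers at $z_k$, divided by $\lambda$, form such a sequence. This proves (3). For (2), outer semicontinuity gives $\partial^\infty f(x_k)\cap\U=\{0\}$ for large $k$ \cite[Proposition~8.7]{RW}. Hence $\partial f_\E(x_k)\subseteq\partial f(x_k)+\U$ \cite[Corollary~10.9]{RW}, so such a sequence exists.
\end{proof}

\begin{theorem}[\bf Characterization of nonconvex dual representability]\label{main}
Under Assumptions~\ref{A1} and~\ref{A2}, the following are equivalent:
\begin{enumerate}[label=\bf(\roman*)]
\item \eqref{P} is stably dual-representable at $\bar z$.
\item \eqref{P} is dual-representable near $\bar z$, and $\mu(z)\to0$ as $z\to\bar z$.
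\item The mixture error bound of order $m+1$ holds.
\end{enumerate}
If $A\Prox_{\lambda f}$ is convex-valued near $\bar z$, they are also equivalent to:
\begin{enumerate}[label=\bf(\roman*),start=4]
\item The mixture error bound of order $1$ holds.
\end{enumerate}
If $f$ is prox-regular at $\bar x$ for $\bar v$ with $\rho<1/\lambda$, then $\Prox_{\lambda f}$ is single-valued near $\bar z$, and all four are equivalent to:
\begin{enumerate}[label=\bf(\roman*),start=5]
\item WSSR holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Fix $\epsilon>0$ and let $\Sigma=\{x\mid\|x-\bar x\|=\epsilon\}$. Put $g=f$ off $\Sigma$. On $\Sigma$, define $g$ by
\[
g_{\bar z}(x)=\min\{f_{\bar z}(x),\ f_{\bar z}(\bar x)+\epsilon^2/2\},
\]
where $g_z=\lambda g+\frac12\|\cdot-z\|^2$. Then $g$ is the minimum of $f$ and an lsc function that is bounded below. It satisfies both assumptions and agrees with $f$ near $\bar x$.

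Let $z_k\to\bar z$. For large $k$, (i) gives $u_k\in\U$ and $x_k\in\Prox_{\lambda g}(z_k+u_k)\cap\E$. The point $x_k$ solves the constrained problem for $g$. Lemma~\ref{conv}, applied to $g$, gives $x_k\to\bar x$ and $g_{z_k}(x_k)\to f_{\bar z}(\bar x)$. In particular $g(x_k)=f(x_k)$ for large $k$. Since $g\le f$, we get $x_k\in\Prox_{\lambda f}(z_k+u_k)$, and so $\mu(z_k)\le\|u_k\|$.

If $u_k\ne0$, apply \eqref{mult} for $g$ at $x_k'=\bar x+\epsilon u_k/\|u_k\|\in\Sigma$. This gives
\[
\epsilon\|u_k\|\le g_{z_k}(x_k')-g_{z_k}(x_k)\le\epsilon^2/2+o(1).
\]
Thus $\limsup\mu(z_k)\le\epsilon/2$, and $\epsilon$ was arbitrary.

\smallskip
(ii) $\Rightarrow$ (i). Let $g$ be as in the definition. For $t$ near $\bar z$, Lemma~\ref{conv} places both $\Prox_{\lambda f}(t)$ and $\Prox_{\lambda g}(t)$ in a neighborhood of $\bar x$ on which $f=g$. These two sets therefore coincide. So for $z$ near $\bar z$, a small multiplier for $f$ is also one for $g$.

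\smallskip
(ii) $\Rightarrow$ (iii). Let $\delta,\epsilon>0$ be arbitrary. By (ii) and Lemma~\ref{conv}, there is $\alpha>0$ such that $\mu(z)\le\epsilon$ and $S(z)\subseteq\bB_\delta(\bar x)$ for all $z\in\bar\bB_\alpha(\bar z)$. Now apply Proposition~\ref{exact}.

\smallskip
(iii) $\Rightarrow$ (ii). Take $\delta$ from the error bound. Let $\epsilon>0$ be so small that $\Prox_{\lambda f}(t)\subseteq\bB_\delta(\bar x)$ for $\|t-\bar z\|\le2\epsilon$. Take the corresponding $\alpha$, which we may assume is at most $\epsilon$. For $z\in\bar\bB_\alpha(\bar z)$, the mixture $P$ of Lemma~\ref{ball} with $c=\epsilon$ has its atoms in $\bB_\delta(\bar x)$. By \eqref{EB} and \eqref{shift}, $\val(z)\le P[f_z]+\epsilon\,d_\E(\hat P)$. Hence $\mu(z)\le\epsilon$.

\smallskip
\emph{The convex-valued case.} Here the mixture $P$ in the last step can be taken with one atom when $\epsilon$ is small. So (iv) implies (ii). Clearly (iii) implies (iv).

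\smallskip
\emph{The prox-regular case.} We first recall an argument of Poliquin and Rockafellar \cite{PR}. Suppose that $x_k\to\bar x$, $f(x_k)\to f(\bar x)$, $v_k\in\partial f(x_k)$ and $v_k\to\bar v$. Put $t_k=x_k+\lambda v_k$, so that $t_k\to\bar z$. For large $k$, \eqref{pr} gives
\[
f_{t_k}(x')-f_{t_k}(x_k)\ge\tfrac{1-\lambda\rho}{2}\|x'-x_k\|^2\qquad\text{for all }x'\in\bB_{\epsilon_0}(\bar x).
\]
By Lemma~\ref{conv}, this ball contains $\Prox_{\lambda f}(t_k)$. Hence
\begin{equation}\label{single}
\Prox_{\lambda f}(x_k+\lambda v_k)=\{x_k\}\qquad\text{for large }k.
\end{equation}
Apply this to any $t_k\to\bar z$, with $x_k\in\Prox_{\lambda f}(t_k)$ and $v_k=(t_k-x_k)/\lambda$. It shows that $\Prox_{\lambda f}$ is single-valued near $\bar z$.

Under WSSR, \eqref{single} with $v_k=w_k+u_k$ shows that $\lambda u_k$ is a multiplier at $z_k$. This gives (ii). Conversely, if $u_k$ is a multiplier at $z_k$ and $x_k\in S(z_k)$, then $x_k\in\Prox_{\lambda f}(z_k+u_k)$, so $w_k+u_k/\lambda\in\partial f(x_k)$. Thus (ii) implies WSSR.
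\end{proof}

By Proposition~\ref{hier}(1), Theorem~\ref{main} contains \cite[Theorem~2]{HTTW}. By Proposition~\ref{hier}(3), under \eqref{CQ} it characterizes dual representability near $\bar z$ itself, with no reference to stability.

In the next two examples $\bX=\R^2$, $\E=\{x_2=0\}$ and $\bar z=\bar x=0$.

\begin{example}[\bf NSSR is not necessary]\label{ex:smooth}
Let $f(x)=x_1x_2$ and $\lambda<1$. Then (H2) and \eqref{CQ} hold, so \eqref{P} is stably dual-representable at $0$. At $x=(s,0)$ with $s\neq0$, however, $0\in\partial f_\E(x)$ and $\partial f(x)=\{(0,s)\}$. So \eqref{NSSR} fails for $d<|s|/\tau$.
\end{example}

\begin{example}[\bf Dual representability is not a local property]\label{ex:nonlocal}
Let $\lambda=1/8$ and
\[
f(x)=|x_2+x_1^2|-x_1^2,\qquad g(x)=\min\{|x_2+x_1^2|,\tfrac1{32}\}-x_1^2 .
\]
These functions agree near $0$. Both are at least $-x_1^2$, and $f+2x_1^2=\max\{x_2+2x_1^2,-x_2\}$ is convex. So both satisfy (H2) with $\rho=4$. Each $f_z$ is finite and convex, so the problem for $f$ is dual-representable at every $z$.

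Now take $z=(s,0)$ with $s\ne0$ small. Since $g$ vanishes on $\E$ near $0$, Lemma~\ref{conv} shows that the problem for $g$ has solution $z$ and value $0$. Near $z$ we have $g(x)=x_2$, so the only possible multiplier is $u=(0,\frac18)$. But
\[
g_z(z+u)-\langle u,r(z+u)\rangle\le\tfrac1{256}+\tfrac1{128}-\tfrac1{64}<0,
\]
which violates \eqref{mult}. The problem for $g$ is not dual-representable at $z$.
\end{example}

\begin{remark}
Proposition~5 of \cite{HTTW} asserts that the condition $\partial^\infty f(\bar x)\cap\U=\{0\}$ implies NSSR. Example~\ref{ex:smooth} shows that this can fail when $f$ is not an indicator function. The function $g$ of Example~\ref{ex:nonlocal} shows that this condition and (H2) do not even give dual representability near $\bar x$. Adding the second condition in \eqref{CQ} restores that conclusion.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Projection problem}

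Let $f=\delta_\K$ with $\K$ closed, and let $\bar z=\bar x\in\F=\K\cap\E$. Both assumptions hold, and $\lambda$ plays no role. The function $g$ built in the proof of Theorem~\ref{main} is now the indicator of $\K\cup\Sigma$. Stable dual representability therefore means dual representability near $\bar x$ for every closed set that agrees with $\K$ near $\bar x$.

The sets $\K$ and $\E$ are \emph{subtransversal} at $\bar x$ if $d_\F\le\tau(d_\K+d_\E)$ near $\bar x$ for some $\tau$. By the triangle inequality, it is equivalent to require $d_\F\le\kappa\,d_\E$ on $\K$ near $\bar x$ for some $\kappa$. This is the one-atom case of \eqref{S} below.

\begin{theorem}[\bf Dual representability of projections]\label{sets}
The following are equivalent:
\begin{enumerate}[label=\bf(\roman*)]
\item \eqref{P} is stably dual-representable at $\bar x$, and $\Pi_\F$ is single-valued near $\bar x$.
\item There are $\kappa,\delta>0$ such that every mixture $P$ with at most $m+1$ atoms, all in $\K\cap\bB_\delta(\bar x)$, satisfies
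\begin{equation}\label{S}
d_\F(\hat P)\le\kappa\big(d_\E(\hat P)+\Var P\big).
\end{equation}
\end{enumerate}
Under {\rm(ii)}, $\mu(z)\le\kappa\,d_\F(z)$ for $z$ near $\bar x$. Moreover:
\begin{enumerate}[label=\bf(\alph*)]
\item If $A\Pi_\K$ is convex-valued near $\bar x$, then subtransversality implies stable dual representability.
\item If $\delta_\K$ is prox-regular at $\bar x$ for $0$, then stable dual representability, subtransversality and NSSR are equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i). Let $z$ be near $\bar x$ and put $d=d_\F(z)$. We may assume $0<\kappa d<\frac12$. For every mixture $P$ we have $\|\hat P-z\|\ge d-d_\F(\hat P)$. Since $\frac12a^2\ge\frac12d^2+d(a-d)$ for all $a$,
\[
P[f_z]=\tfrac12\|\hat P-z\|^2+\tfrac12\Var P\ge\tfrac12d^2-d\,d_\F(\hat P)+\tfrac12\Var P .
\]
If $P$ satisfies \eqref{S}, it follows that
\begin{equation}\label{growth}
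P[f_z]+\kappa d\,d_\E(\hat P)\ge\val(z)+(\tfrac12-\kappa d)\Var P .
\end{equation}
For $z$ close enough to $\bar x$, this applies to the mixture of Lemma~\ref{ball} with $c=\kappa d$. Hence $\mu(z)\le\kappa d$, and Theorem~\ref{main} gives stability. It also applies to any two points of $\Pi_\F(z)$ with equal weights. There the left-hand side equals $\val(z)$, so the two points coincide.

(i) $\Rightarrow$ (ii). Translate so that $\bar x=0$. By Theorem~\ref{main}, there is $\alpha>0$ such that $\mu\le1$ and $\Pi_\F$ is single-valued on $\bar\bB_\alpha(0)$. By Proposition~\ref{exact}, each $P$ with at most $m+1$ atoms admits a point $x'\in\F$ with
\[
\tfrac12\|x'\|^2+\alpha\|x'-\hat P\|\le\tfrac12\|\hat P\|^2+\tfrac12\Var P+d_\E(\hat P).
\]
Also $\frac12\|x'\|^2\ge\frac12\|\hat P\|^2-\|\hat P\|\,\|x'-\hat P\|$. This gives \eqref{S} with $\delta=\alpha/2$ and $\kappa=2/\alpha$.

(a) The mixture of Lemma~\ref{ball} can now be taken with one atom, so subtransversality gives \eqref{growth} for it.

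(b) Normal cones are invariant under scaling, so shrinking $\epsilon_0$ makes $\rho$ in \eqref{pr} as small as we wish. NSSR then implies stable dual representability by Proposition~\ref{hier} and Theorem~\ref{main}. Stable dual representability implies (i), because $\Pi_\F(z)\subseteq\Pi_\K(z+u)$ for a small multiplier $u$, and $\Pi_\K$ is single-valued near $\bar x$. It therefore implies (ii), and so subtransversality. Finally, by \cite[Theorem~3.3]{WTY}, subtransversality gives $\tau>0$ with
\[
\N_\F(x)\cap\bar\bB_1(0)\subseteq\tau\big(\N_\K(x)\cap\bar\bB_1(0)+\U\cap\bar\bB_1(0)\big)
\]
for $x\in\F$ near $\bar x$. This is NSSR after scaling.
\end{proof}

\begin{remark}
Condition (ii) does not depend on the inner product. So if (i) holds for one Euclidean norm, it holds for all of them. Characterizations of subtransversality by normal cone sum rules are known for regular classes of sets \cite{ZN,WTY}. What is new in (b) is that these conditions are necessary for stable dual representability.
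\end{remark}

\begin{example}[\bf The order $m+1$ is optimal]\label{ex:rays}
Let $\bX=\R\times\R^m$, $\E=\R\times\{0\}$ and $\bar x=0$. Let $a_0,\dots,a_m$ be the vertices of a simplex in $\R^m$ with barycenter $0$. Let $\K$ be the union of the rays $\R_+(1,a_i)$, so that $\F=\{0\}$.

Any $m$ of the $a_i$ are linearly independent. So there is $\kappa$ such that $\|\hat P\|\le\kappa\,d_\E(\hat P)$ whenever the atoms of $P$ lie on at most $m$ rays. Thus \eqref{S} holds for $m$ atoms. The mixture error bound of order $m$ also holds, with $Q$ the point $0$ and $\alpha=\epsilon/\kappa$. Yet a multiplier $(0,y)$ at $z=(s,0)$ must satisfy $s+\langle y,a_i\rangle\le0$ for all $i$. Summing over $i$ shows that this is impossible for $s>0$.

If one ray is removed, \eqref{S} holds for all mixtures, and the problem is stably dual-representable. For $m\ge2$ the remaining set is a nonconvex cone, so it is not prox-regular at $0$. Hence prox-regularity is not necessary.
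\end{example}

\subsection{$C^2$ submanifold projection problem}

\begin{assumption}\label{A3}
The set $\K$ is closed, $\bar x\in\F$, $R>0$ and $\delta\in(0,\infty]$. The set $\M=\K\cap\bB_\delta(\bar x)$ is a $C^2$ embedded submanifold without boundary, of positive codimension, and
\begin{equation}\label{reach}
\langle\nu,x'-x\rangle\le\frac{\|\nu\|}{2R}\|x'-x\|^2\qquad\text{for all }x\in\M,\ \nu\in\N_\K(x),\ x'\in\K .
\end{equation}
\end{assumption}

For $\delta=\infty$, \eqref{reach} says that $\K$ has reach at least $R$ \cite[Theorem~4.18]{Fed}. Let $T_x$ and $N_x=I-T_x$ be the orthogonal projectors onto the tangent and normal spaces at $x\in\M$. Put
\[
\sigma(x)=\min_{u\in\U,\ \|u\|=1}\|T_xu\|=\min_{n\in\N_\K(x),\ \|n\|=1}\|\Pi_Ln\| .
\]
Both minima equal $\sin\theta$, where $\theta$ is the least angle between $\U$ and $\N_\K(x)$. The nondegeneracy condition of \cite[Theorem~6]{HTTW} is $\sigma(\bar x)>0$.

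\begin{theorem}[\bf Sharp radius for $C^2$ submanifolds]\label{radius}
Let Assumption~\ref{A3} hold with $\sigma:=\sigma(\bar x)>0$, and put $c_*=\sqrt{\sqrt2-1}=0.6435\ldots$. Suppose that
\[
\ell:=\|\Pi_L(z-\bar x)\|<\min\{c_*\sigma R,\ \delta/4\}.
\]
Then \eqref{P} is dual-representable at $z$, with a unique solution and a unique multiplier $u_z$. The function $\Phi_z$ is $C^2$ near $u_z$, and
\[
\nabla^2\Phi_z(u_z)\succeq\tfrac12(c_*\sigma-\ell/R)^2I\qquad\text{on }\U .
\]
If $c_*$ is replaced by any larger constant, dual representability can fail, even for smooth surfaces in $\R^3$ with $m=1$ and $\delta=\infty$.
\end{theorem}

The proof rests on the following lemma. Its case $\beta=0$ is the tangent variation bound of Boissonnat, Lieutier and Wintraecken \cite{BLW}, which we reprove as Step~1. The general case is an analogue for submanifolds of the two-point inequality for $C^{1,1}$ functions in \cite{LG}.

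\begin{lemma}[\bf Two-point inequality]\label{twopoint}
Let Assumption~\ref{A3} hold with $R=1$. Let $p,q\in\M$ satisfy $\|p-q\|<\sqrt2$ and $C:=\K\cap\bar\bB_{\|p-q\|}(q)\subseteq\M$. For every unit vector $\nu\in\N_\K(q)$ and every $\beta\in(-1,1)$, there is a unit vector $\nu'\in\N_\K(p)$ with
\begin{equation}\label{tp}
\|\nu-\nu'\|^2\le\|p-q\|^2+2\beta\langle p-q,\nu+\nu'\rangle .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that \eqref{reach} holds with some $R>1$. Indeed, we can dilate $\K$ by a factor slightly above $1$, and let the factor tend to $1$ at the end. For $x\in C$ write
\[
d=x-q,\qquad a=T_xd,\qquad \tau=T_x\nu .
\]
Applying \eqref{reach} at $x$ to the normal $-N_xd$ gives $\|N_xd\|\le\|d\|^2/2$. Hence
\begin{equation}\label{alow}
\|a\|\ge\|d\|\sqrt{1-\|d\|^2/4}.
\end{equation}

We need a derivative estimate. Let $x(s)$ be a $C^1$ curve in $\M$ with $x(0)=x$ and velocity $h$ at $s=0$. For $\gamma\in\R$, put $\zeta(s)=\nu+\gamma(x(s)-q)$ and $\psi(s)=\|N_{x(s)}\zeta(s)\|$. We claim that the right derivative satisfies
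\begin{equation}\label{der}
|\psi'_+(0)|\le\|h\|\,\|\tau+\gamma a\|/R .
\end{equation}
Let $\II$ be the second fundamental form at $x$. For each unit normal $n$, \eqref{reach} bounds the symmetric form $\langle n,\II\rangle$ by $1/R$ in norm. So $\|\II(h,k)\|\le\|h\|\|k\|/R$. The derivative $N'$ of $N_{x(s)}$ at $0$ satisfies $N'k=-\II(h,k)$ for tangent $k$, and $N_xN'N_x=0$. Since $N_xh=0$, the derivative of $N_{x(s)}\zeta(s)$ at $0$ is $N'\zeta$, where $\zeta=\zeta(0)$. If $N_x\zeta\ne0$, then $\psi'(0)=\langle n,N'T_x\zeta\rangle$ with $n=N_x\zeta/\|N_x\zeta\|$. If $N_x\zeta=0$, then $\psi'_+(0)=\|N'T_x\zeta\|$. As $T_x\zeta=\tau+\gamma a$, both cases give \eqref{der}.

\smallskip
\emph{Step 1: $\|\tau\|\le\|a\|$ on $C$.} Consider the continuous function
\[
J(x)=\arccos\|N_x\nu\|-2\arcsin(\|d\|/2).
\]
Suppose its maximum over the compact set $C$ is positive and attained at $x$. Then $x\ne q$ and $\tau\ne0$. Take a curve in $\M$ leaving $x$ with velocity $-a$. Along it, $\|d\|$ has derivative $-\|a\|^2/\|d\|<0$, so the curve initially stays in $C$. By \eqref{der} with $\gamma=0$, and by \eqref{alow}, the right derivative of $J$ is at least
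\[
-\frac{\|a\|}{R}+\frac{\|a\|^2}{\|d\|\sqrt{1-\|d\|^2/4}}\ge\Big(1-\frac1R\Big)\|a\|>0 .
\]
This contradicts maximality. So $\arccos\|N_x\nu\|\le2\arcsin(\|d\|/2)\le\pi/2$ on $C$. Taking sines gives $\|\tau\|\le\|d\|\sqrt{1-\|d\|^2/4}\le\|a\|$.

\smallskip
\emph{Step 2.} Consider the continuous function
\[
H(x)=\|d\|^2+2\beta\langle d,\nu\rangle+2\|N_x(\nu+\beta d)\| .
\]
Suppose it attains its minimum over $C$ at some $x\ne q$. Put $w=a+\beta\tau$. Step~1 gives
\[
\langle w,d\rangle\ge(1-|\beta|)\|a\|^2>0,\qquad
\|w\|^2-\|\tau+\beta a\|^2=(1-\beta^2)(\|a\|^2-\|\tau\|^2)\ge0 .
\]
By the first inequality, a curve in $\M$ leaving $x$ with velocity $-w$ initially stays in $C$. By the second and by \eqref{der}, the right derivative of $H$ along it is at most
\[
-2\|w\|^2+2\|w\|\,\|\tau+\beta a\|/R<0 .
\]
This is a contradiction. Hence $H(p)\ge H(q)=2$.

Choose a unit normal $\nu'$ at $p$ maximizing $\langle\nu',\nu+\beta(p-q)\rangle$. Since $\|\nu-\nu'\|^2=2-2\langle\nu,\nu'\rangle$, the inequality $H(p)\ge2$ is exactly \eqref{tp}.
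\end{proof}

\begin{proof}[Proof of Theorem~\ref{radius}]
Translate and rescale so that $\bar x=0$ and $R=1$. Then $\E=L$. Adding a vector of $\U$ to $z$ only translates the dual variable and changes $\Phi_z$ by a constant. So it suffices to treat $z$ in the ball
\[
D=\{z\in L\mid\|z\|<\min\{c_*\sigma,\delta/4\}\}.
\]

\emph{Step 1: a lower bound for unit normals.} Let $x\in\F$ with $\|x\|<\min\{\sqrt2,\delta/2\}$. We claim that
\begin{equation}\label{key}
\|x+\Pi_L\nu\|\ge c_*\sigma\qquad\text{for every unit vector }\nu\in\N_\K(x).
\end{equation}
Put $\beta=\sqrt2-1$. Apply Lemma~\ref{twopoint} with $q=x$, $p=0$ and parameter $-\beta$ to obtain $\nu'$. Let $g=\Pi_L\nu$, $g'=\Pi_L\nu'$ and $w=x+g$. Since $x\in L$ and $\|g-g'\|\le\|\nu-\nu'\|$,
\begin{align*}
0&\le\|x\|^2-\|g-g'\|^2+2\beta\langle x,g+g'\rangle\\
&=\|w\|^2-\|g'\|^2+2\beta\langle w,g'\rangle+2(1-\beta)\langle g,g'-w\rangle-2\beta\|g\|^2\\
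&=(1+\beta)\|w\|^2-(1-\beta)\|g'\|^2-\beta\|\sqrt2\,g+w-g'\|^2 .
\end{align*}
The last line uses $1-\beta=\sqrt2\,\beta$. Now $\|g'\|\ge\sigma$ and $(1-\beta)/(1+\beta)=c_*^2$, which proves \eqref{key}.

\smallskip
\emph{Step 2: consequences of a short normal.} Let $D'$ be the set of $z\in D$ that can be written as
\begin{equation}\label{rep}
z=x+\Pi_L\nu,\qquad x\in\M\cap L,\quad \nu\in\N_\K(x),\quad\|\nu\|\le1 .
\end{equation}
Fix such a representation. Put $t=x+\nu$ and $u=t-z\in\U$. By \eqref{reach},
\begin{equation}\label{near}
\|x'-t\|^2-\|x-t\|^2\ge(1-\|\nu\|)\|x'-x\|^2\qquad\text{for all }x'\in\K .
\end{equation}
So $u$ is a multiplier at $z$. Taking $x'=0$ gives $\|x\|^2\le2\langle t,x\rangle=2\langle z,x\rangle$. Since $2c_*<\sqrt2$, we get
\begin{equation}\label{xb}
\|x\|\le2\|z\|<\min\{\sqrt2,\delta/2\}.
\end{equation}
Thus \eqref{key} applies at $x$, and it forces $\|\nu\|<1$. By \eqref{near}, $\Pi_\K(t)=\{x\}$, and so $S(z)=\{x\}$.

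Let $n$ be a unit normal at $x$, with its sign chosen so that $\langle n,\nu\rangle\ge0$. There is $s\in(0,1]$ with $\|\nu+sn\|=1$. Then \eqref{key} gives $c_*\sigma\le\|z+s\Pi_Ln\|\le\|z\|+\|\Pi_Ln\|$. Hence
\begin{equation}\label{sig}
\sigma(x)\ge c_*\sigma-\|z\|>0 .
\end{equation}

The Hessian of $\frac12\|\cdot-t\|^2$ on $\M$ at $x$ is the operator $I-W$ on the tangent space, where $\langle Wh,k\rangle=\langle\nu,\II(h,k)\rangle$. Its eigenvalues lie in $(0,2)$. For $t'$ near $t$, the points of $\Pi_\K(t')$ lie near $x$ and are critical for $\frac12\|\cdot-t'\|^2$ on $\M$. By the implicit function theorem, $\Pi_\K$ is single-valued and $C^1$ near $t$, with derivative $(I-W)^{-1}T_x$ at $t$. Therefore $\nabla\Phi_z=r\circ\Pi_\K(z+\cdot)$ is $C^1$ near $u$. For $h\in\U$, \eqref{sig} gives
\begin{equation}\label{hess}
\langle h,\nabla^2\Phi_z(u)h\rangle=\langle T_xh,(I-W)^{-1}T_xh\rangle\ge\tfrac12(c_*\sigma-\|z\|)^2\|h\|^2 .
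\end{equation}
In particular $u$ is the only minimizer of the convex function $\Phi_z$. All the positive conclusions of the theorem thus hold on $D'$.

\smallskip
\emph{Step 3: $D'=D$.} We have $0\in D'$. The set $D'$ is closed in $D$, by \eqref{xb}, compactness and the continuity of $N_x$. To see that it is open, take $z\in D'$. By \eqref{hess} and the implicit function theorem, for $z'\in L$ near $z$ the equation $r(\Pi_\K(z'+u'))=0$ has a solution $u'$ that tends to $u$ as $z'\to z$. Put $x'=\Pi_\K(z'+u')$ and $\nu'=z'+u'-x'$. Since $\|\nu\|<1$, this pair represents $z'$ as in \eqref{rep} when $z'$ is close to $z$. As $D$ is connected, $D'=D$.

\smallskip
\emph{Step 4: sharpness.} Fix $a\in(0,1)$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\xi\in\R^2$ put
\[
\phi(\xi)=a\Big(\chi\big(\epsilon\log(\|\xi\|/5)\big)\,\xi_1\xi_2-1\Big),\qquad\phi(0)=-a .
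\]
This function is smooth and bounded, and it equals $a(\xi_1\xi_2-1)$ for $\|\xi\|\le5$. The cutoff factor has gradient $O(\epsilon/\|\xi\|)$ and Hessian $O(\epsilon/\|\xi\|^2)$. We can therefore fix $\epsilon>0$ so that $\|\nabla^2\phi\|\le1$ everywhere. For $s>0$ let $h=2+s^2\sup|\phi|$, and define subsets of $\R^3$ by
\[
\K=\{(s\xi,s^2\phi(\xi))\mid\xi\in\R^2\}\ \cup\ \{x_3=-h\},\qquad \E=\{x_3=0\}.
\]
Assumption~\ref{A3} holds with $R=1$ and $\delta=\infty$. Indeed, each component is the graph of a function whose Hessian has norm at most $1$, so Taylor's formula gives \eqref{reach} within a component. Points in different components are at distance at least $2$, and for them \eqref{reach} follows from the Cauchy--Schwarz inequality.

Let $\zeta=(2,2)$ and $z=(s\zeta,0)$. On the hyperbola $\xi_1\xi_2=1$ we have
\begin{equation}\label{hyp}
\|\xi\|^2=(\xi_1+\xi_2)^2-2,\qquad\|\xi-\zeta\|^2=(\xi_1+\xi_2-2)^2+2 .
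\end{equation}
Since $\bar\bB_{\sqrt2}(\zeta)\subset\bB_5(0)$, the point $x^*=(s,s,0)$ is the projection of $z$ onto $\F$. The normal line at $x^*$ is spanned by $(sa,sa,-1)$. So a multiplier $u$ at $z$ would have to satisfy $z+u=(2s,2s,-1/a)$ and $x^*\in\Pi_\K(z+u)$. This point is at distance more than $1/a$ from $x^*$. For small $s$ we have $h<2/a$, so its distance $|h-1/a|$ to the plane $\{x_3=-h\}$ is less than $1/a$. Hence \eqref{P} is not dual-representable at $z$.

Finally, choose $\bar\xi$ on the hyperbola with $\bar\xi_1+\bar\xi_2=2+\sqrt2$, and put $\bar x=(s\bar\xi,0)$. By \eqref{hyp}, $\|\bar\xi\|^2=4+4\sqrt2<25$ and $\|z-\bar x\|=2s$. So $\bar x\in\F$ and $\sigma(\bar x)=sa\|\bar\xi\|/\sqrt{1+s^2a^2\|\bar\xi\|^2}$. Therefore
\[
\frac{\|z-\bar x\|}{\sigma(\bar x)}\longrightarrow\frac{2}{a\sqrt{4+4\sqrt2}}=\frac{c_*}{a}\qquad\text{as }s\downarrow0 .
\]
Since $a<1$ was arbitrary, no constant above $c_*$ is valid.
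\end{proof}

\begin{example}[\bf Low-rank projection]
Let $\K$ be the set of $n_1\times n_2$ matrices of rank at most $k<\min\{n_1,n_2\}$, with the Frobenius norm. Let $\bar X\in\F$ have $k$th singular value $s>0$, and suppose $\sigma=\sigma(\bar X)>0$. For $\delta<s$, every $X\in\K\cap\bB_\delta(\bar X)$ has $k$th singular value above $R=s-\delta$. The Eckart--Young theorem gives $X\in\Pi_\K(X+\nu)$ for every normal $\nu$ of norm $R$, and this is \eqref{reach}. Choose $\delta$ so that $\delta/4=c_*\sigma R$. Theorem~\ref{radius} then shows that \eqref{D} yields the global projection of $Z$ whenever
\[
\|\Pi_L(Z-\bar X)\|<\frac{c_*\sigma s}{1+4c_*\sigma}.
\]
\end{example}

\section{Conclusions}\label{sec:con}

The mixture error bound of order $m+1$ is the weakest local condition that guarantees dual representability near a reference point. For prox-regular functions it is equivalent to a sum rule strictly weaker than NSSR. For locally unique projections it is equivalent to \eqref{S}. For submanifolds, the reach and the angle at one point give an explicit ball on which the convex dual solves the nonconvex projection problem. The constant $\sqrt{\sqrt2-1}$ is optimal among constants independent of the angle. Our extremal examples have angle tending to zero, and we have not determined the best radius for a fixed angle.

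\end{document}
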